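# Sharp State-Dimension Rates for Partially Decoupling Control-Affine Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for trajectory games often require partially decoupled dynamics: each player drives a private state, and the players interact only through costs and constraints. This work determines how much generality that requirement gives up. We consider finite-horizon open-loop games with control-affine dynamics, box-bounded controls, smooth data and complete flows. Lie brackets assign to each player $j$ an order $k_j\in\{1,2,\dots,\infty\}$. When all orders are finite, the best partially decoupled game with the same controls and $n_j$ private states for player $j$ reproduces incentives and constraints with error of exact order $\sum_j n_j^{-k_j}$. When the data are analytic, a player of infinite order needs at most as many states as the original game has. An analytic game can therefore be decoupled exactly if and only if all its orders are infinite. Two-vehicle examples with nonlinear drag, a slipstream and a nonlinear tether have orders two, three and four.

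## Nomenclature

| Symbol | Meaning |
|---|---|
| $[N]$, $T$, $d$ | set of players, horizon, dimension of the coupled state |
| $A_j$, $U$ | control indices of player $j$, set of joint control values |
| $u$, $\nu$ | a plan (control trajectory), a control value |
| $\xi^j$, $n_j$ | private state of player $j$ and its dimension |
| $z$, $\Phi^u_{s,t}$ | extended state and its flow from time $s$ to time $t$ |
| $B^r_{ab}$, $k_j$ | cross bracket, order of player $j$ |
| $S$, $S^j$ | joint signature, private signature |
| $\delta(n)$ | least decoupling error with dimensions $n=(n_1,\dots,n_N)$ |

## I. Introduction

Outland and Arya [1] introduced partially-decoupled generalized Nash equilibrium problems (PDGNEPs) as the setting for their solver FALCON, and later added disturbances [2]. In a PDGNEP, no player's state or control enters another player's dynamics. They acknowledge that this restricts the class of games. It appears to exclude a racing car in a slipstream, a tethered pair of vehicles, and even the violation accumulators of [1], whose derivatives depend on every player's position.

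Coupling in one model of a game does not show that every model must be coupled. A player may carry additional private states, and the costs may combine these states in any way. We therefore ask: *which coupled games are PDGNEPs in disguise, and how many private states are needed to approximate the others?*

Several lines of work bear on this question. Krener [3], Respondek [4] and Nijmeijer [5] studied exact decompositions of nonlinear systems, and the role of commuting vector fields goes back to that literature. Boyd and Chua [6] approximated fading-memory systems by linear dynamics followed by a static read-out. Linear dynamics decouple by superposition, so qualitative approximability is to be expected. Metric-entropy limits are known for classes of such systems [7], and decoupled surrogates have been analyzed under weak coupling [8]. Abelson [9] bounded the real-valued communication needed to compute a smooth function, and Wong and Baillieul [10] studied the communication complexity of two agents steering one system. We know of no earlier result that gives the optimal decoupling rate of a given nonlinear game.

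We determine this rate for open-loop games with control-affine dynamics, box-bounded controls, smooth data and complete flows. The decoupled game keeps the players and their controls, and it is compared with the original on all plans. If the orders $k_j$ of Definition III.2 are finite, the optimal error satisfies

$$
c\sum_j n_j^{-k_j}\le\delta(n)\le K\sum_j n_j^{-k_j}.
$$

The lower bound allows arbitrary nonlinear private dynamics and arbitrary continuous costs. For analytic data, a player of infinite order drops out of both sums once $n_j\ge d$. The order depends on the costs as well as on the dynamics, because a running cost can absorb any coupling whose effect is independent of future play.

The proofs use three established ideas. The first is the Chen–Fliess expansion (see [11]), together with the observation, familiar from stochastic integration [12], that commutativity makes mixed iterated integrals unnecessary. The second is the commutator form of a splitting error [13]. The third is the use of the Borsuk–Ulam theorem against continuous encodings [14]. No convergence result from [1] is used.

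Section II defines the decoupling error. Section III defines the orders and constructs the private states. Section IV proves the matching bounds, Section V computes orders in examples, and Section VI concludes.

## II. Problem Formulation

Let $N\ge2$. The scalar controls are indexed by a finite set $A=A_1\sqcup\dots\sqcup A_N$, and player $j$ owns those in $A_j$. Put $U=[-1,1]^A$. A *plan* is a measurable map $u:[0,T]\to U$. We write $u=(u^j,u^{-j})$ for the parts belonging to player $j$ and to the others.

**Problem 1 (Coupled game).** Each player $i\in[N]$ chooses $u^i$ to minimize

$$
J^i(u)=\int_0^T\ell^i(x,u)\,dt+\varphi^i(x(T))
$$

subject to

$$
\dot x=f(x)+\sum_{a\in A}u_ag_a(x),\qquad x(0)=x_0\in\mathbb R^d,\qquad C(x(t),u(t))\le0 .
$$

The shared constraint $C$ is vector valued and may be absent.

**Assumption 1.** The data $f,g_a,\ell^i,\varphi^i,C$ are $\mathcal C^\infty$. For every $U$-valued control and every initial state, the solution exists for all real times.

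We use two standard consequences. The trajectory $x^u$ depends continuously on $u$, from the weak-$*$ topology to the uniform one [15, Thm. 1], so the reachable set is compact. The variational equations then bound each spatial derivative of the flow along trajectories, uniformly over plans.

**Definition II.1 (Surrogate).** A surrogate of dimension $n=(n_1,\dots,n_N)$, with $n_j\ge1$, is a game with the same plans and with private dynamics

$$
\dot\xi^j=F^j(t,\xi^j,u^j),\qquad \xi^j\in\mathbb R^{n_j},
$$

started from fixed initial states. Its costs are $\tilde J^i=\int_0^T\tilde\ell^i(t,\xi,u)\,dt+\tilde\varphi^i(\xi(T))$, and its constraint is $\tilde C(t,\xi,u)\le0$. All these functions are continuous, $F^j$ is locally Lipschitz in $\xi^j$, and solutions exist on $[0,T]$.

This is the structure of a PDGNEP with integral costs. One additional clock state makes it autonomous.

**Definition II.2 (Decoupling error).** The error, $\mathrm{err}$, of a surrogate is the larger of

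$$
\sup_{i,u,w^i}\Big|\big[J^i(u)-J^i(w^i,u^{-i})\big]-\big[\tilde J^i(u)-\tilde J^i(w^i,u^{-i})\big]\Big|
$$

and

$$
\sup_{u,t,\nu}\big\|C(x^u(t),\nu)-\tilde C(t,\xi^u(t),\nu)\big\|_\infty .
$$

The suprema include infeasible plans. Let $\delta(n)$ be the infimum of $\mathrm{err}$ over surrogates of dimension $n$. A surrogate with zero error is *exact*.

The first quantity is the maximum pairwise difference of [16]. It has a direct meaning for equilibria.

**Lemma II.1.**

1. A generalized Nash equilibrium of a surrogate satisfies $C\le\mathrm{err}$ in Problem 1. No player gains more than $\mathrm{err}$ there by a deviation satisfying $C\le-\mathrm{err}$.
2. Suppose there is no shared constraint, and let $0\le e<\mathrm{err}$. One can add the same private strategy restrictions and linear control price to both games so that the surrogate has a Nash equilibrium at which some player can gain more than $e$ in Problem 1.

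*Proof.* A deviation with $C\le-\mathrm{err}$ is feasible in the surrogate, which gives the first claim. For the second, choose $i,u,w^i$ for which the difference of brackets in Definition II.2 exceeds $e$, exchanging $u^i$ and $w^i$ if necessary. Restrict player $i$ to $\{u^i,w^i\}$ and the others to $u^{-i}$. Add a price proportional to $u^i-w^i$ that makes player $i$ indifferent in the surrogate. Then $u$ is the required equilibrium. ∎

*Remark.* Keeping the controls fixed is essential. With extra decision variables, a player could plan a copy of the whole state and pay a penalty for its dynamical defect. That would hand the coupled dynamics to the solver instead of removing them.

## III. Proposed Decoupling via Private Signatures

### A. Signals and Orders

Only the part of $J^i$ that player $i$ can influence matters. Put

$$
\Delta^i(u)=J^i(u)-J^i(0,u^{-i}).
$$

Let $x^{(i)}$ be the trajectory obtained by setting $u^i=0$, and let $z=(x,x^{(1)},\dots,x^{(N)})$. Then $z$ obeys a control-affine system with vector fields $X_0$ and $X_a$. The field $X_0$ equals $f$ on every copy. For $a\in A_i$, the field $X_a$ equals $g_a$ on every copy except $x^{(i)}$, where it is zero. We regard vector fields as differential operators.

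The functional $\Delta^i$ has running and terminal costs

$$
\bar\ell^i(z,\nu)=\ell^i(x,\nu)-\ell^i\big(x^{(i)},(0,\nu^{-i})\big),\qquad \bar\varphi^i(z)=\varphi^i(x)-\varphi^i(x^{(i)}).
$$

Let $W^{i,v}_\sigma(z)$ be its cost-to-go from state $z$ at time $\sigma$ under the plan $v$. We also regard $C$ as a function of $z$ through its first component $x$.

**Definition III.1 (Signal).** A signal at time $\sigma\in(0,T]$ is a function of $z$ of one of two forms:

1. $W^{i,v}_\sigma-W^{i,v'}_\sigma$, for a player $i$ and plans $v,v'$;
2. a component of $C(\Phi^v_{\sigma,\sigma'}(\cdot),\nu)$, for a plan $v$, a time $\sigma'\in[\sigma,T]$ and $\nu\in U$.

If $\psi$ is a signal at $\sigma$ and $0<t\le\sigma$, then $\psi\circ\Phi^u_{t,\sigma}$ is a signal at $t$. For the first form, this holds because the common running cost on $[t,\sigma]$ cancels.

For $r\ge1$, define the cross brackets

$$
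B^r_{ab}=[X_a,\operatorname{ad}_{X_0}^{\,r-1}X_b].
$$

**Definition III.2 (Order).** The order $k_j$ of player $j$ is the least $r$ such that

$$
(B^r_{ab}\psi)(z^u(\sigma))\ne0
$$

for some $a\in A_j$, $b\notin A_j$, plan $u$, time $\sigma$ and signal $\psi$ at $\sigma$. If there is no such $r$, then $k_j=\infty$.

*Remark.* A bracket counts only if it moves a constraint, or if its effect on some $\Delta^i$ depends on what is played afterwards. Each component of $z^u(\sigma)$ is a reachable state of Problem 1. Hence $k_j$ is at least the first $r$ for which some $[g_a,\operatorname{ad}_f^{r-1}g_b]$, with $a\in A_j$ and $b\notin A_j$, is nonzero at a reachable state.

Call a smooth function $\psi$ *$(j,k)$-blind at $\sigma$* if

$$
B^r_{ab}\big(\psi\circ\Phi^u_{t,\sigma}\big)(z^u(t))=0
$$

for all plans $u$, all $0<t<\sigma$, all $r<k$, and all $a\in A_j$, $b\notin A_j$. Signals are $(j,k)$-blind for every finite $k\le k_j$. Blindness is preserved by linear combinations and by locally uniform $\mathcal C^1$ limits. If $\psi$ is blind at $\sigma$, then $\psi\circ\Phi^u_{t,\sigma}$ is blind at $t$.

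### B. Marginal Costs

We next express $\Delta^i$ as a running cost that is blind. Define

$$
\lambda^i(t,z,\nu)=\bar\ell^i(z,\nu)-\bar\ell^i(z,0)+\sum_a\nu_a\,X_aW^{i,0}_t(z),\qquad H=(\lambda^1,\dots,\lambda^N,C).
$$

Here $W^{i,0}_t$ is the cost-to-go under zero control. By completeness it is defined and smooth for all real $t$, and it is analytic in $(t,z)$ when the data are analytic.

**Lemma III.1.** For every plan,

$$
\Delta^i(u)=\int_0^T\lambda^i(t,z^u(t),u(t))\,dt. \tag{1}
$$

For every $\sigma\in(0,T]$ and $\nu\in U$, each component of $H(\sigma,\cdot,\nu)$ is $(j,k)$-blind at $\sigma$ for all finite $k\le k_j$.

*Proof.* We have $\partial_tW^{i,0}_t+X_0W^{i,0}_t+\bar\ell^i(\cdot,0)=0$ and $W^{i,0}_T=\bar\varphi^i$. Also $W^{i,0}_0(z(0))=\Delta^i(0)=0$. Integrating the derivative of $W^{i,0}_t(z^u(t))$ gives (1).

Let $\sigma<T$, and let $v_s$ equal $\nu$ on $[\sigma,\sigma+s]$ and zero afterwards. The same calculation gives

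$$
\frac{W^{i,v_s}_\sigma(z)-W^{i,0}_\sigma(z)}s=\frac1s\int_\sigma^{\sigma+s}\lambda^i\big(t,\Phi^{v_s}_{\sigma,t}(z),\nu\big)\,dt .
$$

As $s\to0$, this converges to $\lambda^i(\sigma,z,\nu)$ locally in $\mathcal C^1$. So $\lambda^i(\sigma,\cdot,\nu)$ is blind, and the case $\sigma=T$ follows by continuity. The components of $C$ are themselves signals. ∎

### C. Private States

Treat $X_0$ and the $X_a$ as noncommuting letters of degree one. The *signature* $S$ of a plan on an interval is the final value of the formal series solving

$$
\dot S=S\Big(X_0+\sum_au_aX_a\Big),
$$

with $S=1$ at the left endpoint. Its coefficients are the iterated integrals of $(1,u)$. Let $S^j$ and $S^{-j}$ be the signatures of $(u^j,0)$ and $(0,u^{-j})$. We call $S^j$ the *private signature* of player $j$.

The surrogates use two kinds of private state.

1. **Signature states.** Fix a finite $r_j\le k_j$, and let $D_j$ be the number of coefficients of $S^j$ of degree at most $r_j+1$. Divide $[0,T]$ into $m_j=\lfloor n_j/D_j\rfloor$ equal blocks. For each block, player $j$ stores these coefficients, accumulated up to the current time. Their dynamics are the truncated equation for $S^j$, multiplied by the indicator of the block. The indicators will be smoothed at the end.

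2. **Solo states.** If the data are analytic, $k_j=\infty$ and $n_j\ge d$, player $j$ stores the trajectory that would result if the others did nothing:
$$
\dot\xi^j=f(\xi^j)+\sum_{a\in A_j}u_ag_a(\xi^j),\qquad \xi^j(0)=x_0 .
$$

Unused coordinates are kept at zero. The surrogate's costs and constraint will be an approximation of $H$ by a function of these states.

## IV. Error Analysis

We first compute the effect of replacing one player's control by another with the same private signatures. Both bounds come from this calculation. The lower bound uses its leading term, and the upper bound uses its size.

### A. Replacing One Player's Control

Fix a player $j$ and a finite $k\ge1$. Throughout this subsection, $a\in A_j$ and $b\notin A_j$. Let $\mathcal I_k$ be the two-sided ideal generated by the formal brackets $B^r_{ab}$ with $r<k$. These generators are homogeneous, of degree $r+1$. We write $\equiv$ for equality modulo $\mathcal I_k$ and terms of degree at least $k+2$.

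**Lemma IV.1 (Factorization).** On an interval of length $h$, with time measured from its left endpoint,

$$
S\equiv S^je^{-hX_0}S^{-j}-\sum_{a,b}\kappa_{ab}B^k_{ab},\qquad
\kappa_{ab}=\int_0^h\!\!\int_0^t u_a(t)u_b(s)\frac{(s-t)^{k-1}}{(k-1)!}\,ds\,dt .
$$

*Proof.* Write $\operatorname{ad}=\operatorname{ad}_{X_0}$, and put

$$
P(t)=\sum_au_a(t)e^{t\operatorname{ad}}X_a,\qquad Q(t)=\sum_bu_b(t)e^{t\operatorname{ad}}X_b .
$$

The series $R=Se^{-tX_0}$, $R_P=S^je^{-tX_0}$ and $R_Q=S^{-j}e^{-tX_0}$ satisfy $\dot R=R(P+Q)$, $\dot R_P=R_PP$ and $\dot R_Q=R_QQ$. Expanding in powers of $s-t$ gives

$$
[P(t),Q(s)]=\sum_{a,b}u_a(t)u_b(s)\sum_{r\ge1}\frac{(s-t)^{r-1}}{(r-1)!}e^{t\operatorname{ad}}B^r_{ab}
\equiv\sum_{a,b}u_a(t)u_b(s)\frac{(s-t)^{k-1}}{(k-1)!}B^k_{ab}.
$$

The last expression has degree $k+1$, so its product with any letter is $\equiv0$. Differentiating $R_Q(s)P(t)R_Q(s)^{-1}$ in $s$ now yields

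$$
[P(t),R_Q(t)]=\int_0^tR_Q(s)[P(t),Q(s)]R_Q(s)^{-1}R_Q(t)\,ds\equiv\int_0^t[P(t),Q(s)]\,ds .
$$

We also have

$$
\tfrac{d}{dt}(R_PR_Q)=R_PR_Q(P+Q)+R_P[P(t),R_Q(t)].
$$

Therefore $R_PR_Q-\int_0^t\int_0^{t'}[P(t'),Q(s)]\,ds\,dt'$ solves the initial value problem for $R$ in the finite-dimensional quotient algebra. The two solutions agree. Set $t=h$ and multiply on the right by $e^{hX_0}$. ∎

When words act on a function of $(t,z)$, we let the letter $X_0$ act as $\partial_t+X_0$. This does not change the operators $B^r_{ab}$.

**Lemma IV.2 (Annihilation).** Let $0\le t_0<t_1\le T$. Suppose $\Psi(t,z)$ is smooth and $\Psi(t,\cdot)$ is $(j,k)$-blind at $t$ for every $t\in(t_0,t_1]$. Then $(Y\Psi)(t_0,z^u(t_0))=0$ for every polynomial $Y\in\mathcal I_k$ and every plan $u$.

*Proof.* For $\nu\in U$, put $V_\nu=X_0+\sum_{c\in A}\nu_cX_c$. Starting from $(t_0,z^u(t_0))$, follow $V_{\nu_1},\dots,V_{\nu_p}$ for short positive durations. At the point reached, apply $B^r_{ab}$, with $r<k$, to the composition of $\Psi$ with the flows of further fields $V_{\nu_{p+1}},\dots,V_{\nu_{p'}}$, again for short positive durations. Blindness says that the result is zero.

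The result is smooth in the durations, so all its derivatives vanish when the durations are zero. Hence

$$
\big(V_{\nu_1}\cdots V_{\nu_p}B^r_{ab}V_{\nu_{p+1}}\cdots V_{\nu_{p'}}\Psi\big)(t_0,z^u(t_0))=0 .
$$

Either product may be made empty by not differentiating in the corresponding durations. Since the $V_\nu$ span the letters, the claim follows. ∎

**Lemma IV.3 (Exchange).** Let $\psi$ be $(j,k)$-blind at $\sigma$, and let $0\le t_0<\dots<t_m=\sigma$ define blocks of length at most $h\le T$. Suppose that, up to time $\sigma$, the plans $u,u'$ differ only in player $j$'s control on these blocks. Suppose also that their private signatures $S^j$ agree through degree $k+1$ on every block. Then

$$
\psi(z^u(\sigma))-\psi(z^{u'}(\sigma))
=-\sum_{l=1}^m\sum_{a,b}\big(\kappa^l_{ab}(u)-\kappa^l_{ab}(u')\big)(B^k_{ab}\psi_l)(z^u(t_{l-1}))+O(mh^{k+2}), \tag{2}
$$

where $\kappa^l$ is computed on block $l$ and $\psi_l=\psi\circ\Phi^{u'}_{t_l,\sigma}\circ\Phi^0_{t_{l-1},t_l}$. In particular, the difference is $O(mh^{k+1})$. The constants depend only on the game, on $k$, and on bounds for the derivatives of $\psi$ through order $k+2$ at states reachable at time $\sigma$.

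*Proof.* Let $u_{[l]}$ follow $u$ until $t_l$ and $u'$ afterwards. The left side of (2) is the sum over $l$ of the differences between $u_{[l]}$ and $u_{[l-1]}$. For a given $l$, put

$$
\Psi(t,\cdot)=\psi\circ\Phi^{u'}_{t_l,\sigma}\circ\Phi^0_{t,t_l}.
$$

This function is smooth and satisfies the hypothesis of Lemma IV.2 on block $l$.

Under either plan, the final value of $\psi$ equals $\Psi(t_l,z(t_l))$, and $z(t_{l-1})=z^u(t_{l-1})$. Applying the fundamental theorem of calculus $k+2$ times gives the Chen–Fliess expansion

$$
\Psi(t_l,z(t_l))=(S_{\le k+1}\Psi)(t_{l-1},z^u(t_{l-1}))+O(h^{k+2}),
$$

where $S_{\le k+1}$ is the truncated signature on the block. The remainder involves derivatives of $\Psi$ only along admissible trajectories, so it is uniform.

By Lemma IV.1 and the hypothesis on signatures,

$$
S(u)-S(u')\equiv-\sum_{a,b}\big(\kappa^l_{ab}(u)-\kappa^l_{ab}(u')\big)B^k_{ab}.
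$$

Lemma IV.2 removes the terms in $\mathcal I_k$, and summing over $l$ gives (2). The final estimate follows from $|\kappa^l_{ab}|\le h^{k+1}$. ∎

**Lemma IV.4 (Solo states suffice at infinite order).** If the data are real analytic and $k_j=\infty$, then $H(\sigma,z^u(\sigma),\nu)$ depends on $u^j$ only through the solo state $\xi^j(\sigma)$.

*Proof.* The solo state determines $z^{(u^j,0)}(\sigma)$. Indeed, the component $x^{(j)}$ is the uncontrolled trajectory, and every other component equals $\xi^j$. It therefore suffices to prove

$$
H(\sigma,z^u(\sigma),\nu)=H\Big(\sigma,\ \Phi^{(0,u^{-j})}_{0,\sigma}\circ\Phi^0_{\sigma,0}\big(z^{(u^j,0)}(\sigma)\big),\ \nu\Big). \tag{3}
$$

Let $u$ be piecewise constant, with fixed values and with durations $s_1,\dots,s_p$ summing to $\sigma$. By completeness, both sides of (3) are analytic functions of $(s_1,\dots,s_p)\in\mathbb R^p$. Their Taylor series at the origin are obtained by applying $S$ and $S^je^{-\sigma X_0}S^{-j}$, respectively, to $H(\cdot,\cdot,\nu)$ at $(0,z(0))$. Words of a given degree produce the Taylor terms of that degree.

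By Lemma IV.1 with $k$ large, the two formal series differ in each degree by an element of $\mathcal I_k$. Lemmas III.1 and IV.2 show that this element contributes zero. The Taylor polynomials thus agree for small positive durations, and hence identically. Analyticity proves (3) for piecewise constant plans, and weak-$*$ density proves it for all plans. ∎

### B. The Optimal Rate

**Lemma IV.5 (Equal private states).** Suppose two plans satisfy $\xi^u(\sigma)=\xi^{u'}(\sigma)$ in some surrogate. Then every signal $\psi$ at $\sigma$ satisfies

$$
|\psi(z^u(\sigma))-\psi(z^{u'}(\sigma))|\le4\,\mathrm{err}.
$$

*Proof.* Write $u*v$ for the plan that switches from $u$ to $v$ at time $\sigma$. The private states under $u*v$ and $u'*v$ agree after $\sigma$. For a signal of the second form, this gives the bound $2\,\mathrm{err}$.

For a signal of the first form, $\psi(z^u(\sigma))=\Delta^i(u*v)-\Delta^i(u*v')$. Put $\tilde\Delta^i(u)=\tilde J^i(u)-\tilde J^i(0,u^{-i})$, so that $|\Delta^i-\tilde\Delta^i|\le\mathrm{err}$. In $\tilde\Delta^i(u*v)-\tilde\Delta^i(u*v')$, all running costs before $\sigma$ cancel. This difference therefore depends on $u$ only through $\xi^u(\sigma)$. Comparing the four values of $\Delta^i$ with those of $\tilde\Delta^i$ proves the claim. ∎

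**Theorem IV.6 (Lower bound).** Under Assumption 1, if $k_j<\infty$, there is $c>0$ such that every surrogate satisfies $\mathrm{err}\ge c\,n_j^{-k_j}$, whatever the dimensions of the other players' states.

*Proof.* Write $k=k_j$. Choose $a,b,\bar u,\sigma,\psi$ as in Definition III.2, with

$$
\beta=(B^k_{ab}\psi)(z^{\bar u}(\sigma))\ne0 .
$$

Flows over short times are uniformly $\mathcal C^1$-close to the identity. Hence there is $\eta\in(0,\sigma)$ such that

$$
\big|B^k_{ab}(\psi\circ\Phi^w_{t,\sigma})(z^u(t))-\beta\big|\le|\beta|/2 \tag{4}
$$

for all $t\in[\sigma-\eta,\sigma]$, all plans $w$, and all plans $u$ that agree with $\bar u$ before $\sigma-\eta$.

*Step 1: two controls that the surrogate confuses.* Let $m\ge n_j$, $D=2^{k+2}$ and $q=2(D+1)$. Divide $[\sigma-\eta,\sigma]$ into $m$ blocks of length $h=\eta/m$, and divide each block into $q$ equal cells. For $\theta\in[-1,1]^{mq}$, let player $j$ follow $\bar u^j$ before this window. Inside the window, let $u_a$ be the step function with values $\theta$, and let the player's other controls vanish.

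Let $E(\theta)$ list $\xi^j(\sigma)$ and the private signatures through degree $k+1$ on all blocks. Each signature involves only the letters $X_0$ and $X_a$, so it has fewer than $D$ relevant coefficients. Thus $E$ is a continuous map into $\mathbb R^L$, with $L=m(D+1)=mq/2$.

The $L$-skeleton of the cube consists of the points with at most $L$ coordinates in $(-1,1)$. It is $(L-1)$-connected, and $\theta\mapsto-\theta$ acts freely on it. It therefore receives an odd continuous map from the sphere $\mathbb S^L$ [17, Sec. 5.3]. The Borsuk–Ulam theorem says that a continuous map $\mathbb S^L\to\mathbb R^L$ identifies two antipodal points. So there is a $\theta$ in the skeleton with

$$
E(\theta)=E(-\theta).
$$

At least $mq/2$ coordinates of $\theta$ equal $\pm1$. Writing $\theta_l\in\mathbb R^q$ for the part in block $l$, we conclude that $\|\theta_l\|_\infty=1$ for at least $m/2$ blocks.

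*Step 2: a response that separates them.* Let $u$ and $u'$ use $\theta$ and $-\theta$, respectively. In both plans, the other players follow $\bar u^{-j}$ before the window. Inside it, they use only the control $u_b$, which is a step function with values $\vartheta_l\in[-1,1]^q$ on block $l$. Then

$$
\kappa^l_{ab}(u)-\kappa^l_{ab}(u')=2h^{k+1}\vartheta_l^{\mathsf T}\Gamma\theta_l,
$$

and the coefficients $\kappa^l$ for all other pairs of controls vanish.

The $q\times q$ matrix $\Gamma$ depends only on $k$. It is triangular, with diagonal entries $(-1)^{k-1}q^{-k-1}/(k+1)!$. Hence $\|\Gamma y\|_1\ge\gamma\|y\|_\infty$ for some $\gamma>0$ and all $y$.

Choose $\vartheta_l=\operatorname{sign}(\Gamma\theta_l)$. By (4), all nonzero leading terms in (2) have the same sign. Therefore

$$
|\psi(z^u(\sigma))-\psi(z^{u'}(\sigma))|\ge\tfrac12\gamma|\beta|\,mh^{k+1}-K'mh^{k+2}\ge\tfrac14\gamma|\beta|\,\eta h^k
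$$

for $m\ge m_0$, where $K'$ and $m_0$ do not depend on the surrogate.

Player $j$ has the same private state at time $\sigma$ under $u$ and $u'$, by Step 1. So do the other players, whose controls are identical in the two plans. Apply Lemma IV.5 with $m=\max(n_j,m_0)\le m_0n_j$. ∎

**Theorem IV.7 (Optimal decoupling rate).** Let Assumption 1 hold. The constants $c,K>0$ below do not depend on $n$.

1. For any finite positive integers $r_j\le k_j$, there are $\mathcal C^\infty$ surrogates with $\mathrm{err}\le K\sum_jn_j^{-r_j}$. In particular, if all orders are finite,
$$
c\sum_jn_j^{-k_j}\le\delta(n)\le K\sum_jn_j^{-k_j}.
$$
2. If the data are real analytic, and $n_j\ge d$ whenever $k_j=\infty$, then
$$
c\sum_{j:\,k_j<\infty}n_j^{-k_j}\le\delta(n)\le K\sum_{j:\,k_j<\infty}n_j^{-k_j}.
$$
3. A game with real analytic data has an exact surrogate if and only if every order is infinite. In that case $d$ private states per player suffice, with continuous costs and constraints.

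*Proof.* The lower bounds and the necessity in item 3 follow from Theorem IV.6. For the upper bounds, use the private states of Section III.C. In item 1 every player uses signature states. In items 2 and 3, players of infinite order use solo states, and the others use signature states with $r_j=k_j$.

*The private states nearly determine $H$.* Suppose $\xi^u(t)=\xi^{u'}(t)$, and pass from $u$ to $u'$ one player at a time. A player with solo states does not change $H(t,z(t),\nu)$, by Lemma IV.4.

For a player with signature states, the signatures agree on every completed block and on the current partial block. Lemmas III.1 and IV.3 bound the change in $H$ by

$$
O\big(m_j(T/m_j)^{r_j+1}\big)=O(n_j^{-r_j}).
$$

If $m_j=0$, the same bound follows from the boundedness of $H$. Hence

$$
\|H(t,z^u(t),\nu)-H(t,z^{u'}(t),\nu)\|_\infty\le\varepsilon:=K_1\sum n_j^{-r_j}, \tag{5}
$$

where the sum runs over players with signature states. The constant $K_1$ is uniform in $t$, $\nu$ and the plans.

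*Construction of the read-out.* The private dynamics are control-affine, so weak-$*$ compactness of the set of plans shows that

$$
Z=\big\{\big(t,\xi^u(t),\nu,H(t,z^u(t),\nu)\big):\ t\in[0,T],\ \nu\in U,\ u\text{ a plan}\big\}
$$

is compact. By (5), its fibers over $(t,\xi,\nu)$ have diameter at most $\varepsilon$.

If $\varepsilon=0$, then $Z$ is the graph of a continuous function on a compact set. Extend this function continuously to obtain $\tilde H$.

If $\varepsilon>0$, choose one value in each fiber. By compactness, that value is within $2\varepsilon$ of all values over some neighborhood of its base point. A smooth partition of unity then gives a smooth, compactly supported $\tilde H(t,\xi,\nu)$ that is within $2\varepsilon$ of $H$ on $Z$.

*The surrogate.* Set $(\tilde\ell^1,\dots,\tilde\ell^N,\tilde C)=\tilde H$ and $\tilde\varphi^i=0$. Equation (1) gives $|\tilde J^i-\Delta^i|\le2T\varepsilon$. Since $J^i-\Delta^i$ does not depend on $u^i$, the error is at most $\max(4T,2)\,\varepsilon$.

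Finally, if signature states are present, replace the block indicators by smooth $L^1$ approximations with values in $[0,1]$. The private trajectories converge uniformly over plans, and $\tilde H$ is uniformly continuous. A close enough approximation therefore adds at most $\varepsilon$ to the error. ∎

*Remark.* The theorem counts states. It does not bound the cost of evaluating $\tilde H$ or the growth of its derivatives with $n$. The exact surrogate in item 3 is shown to have continuous costs and constraints, whereas [1] assumes $\mathcal C^2$ ones.

### C. Sampled Controls

Solvers work on a time grid. There, a player's whole plan is a finite list of numbers, and storing it removes any need for coupled dynamics. At finite order, no exact surrogate improves on this by more than a constant factor.

**Corollary IV.8.** Let Assumption 1 hold and let $k_j<\infty$. Restrict the plans in Definition II.2 to those constant on each of $M$ equal steps. There is $c>0$ such that, for all large $M$, every surrogate with $n_j\le cM$ has error at least $c\,n_j^{-k_j}$. In particular, an exact surrogate on this grid has $n_j>cM$.

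*Proof.* In the proof of Theorem IV.6, choose $\eta$ so that (4) holds with $|\beta|/4$. Round $\sigma$ down to the grid. Approximate $\bar u$ and the plans defining $\psi$ in $L^1$ by grid plans. The resulting signals converge to $\psi$ locally in $\mathcal C^1$, so (4) holds with $|\beta|/2$ for all large $M$. The constants in Lemma IV.3 are uniform over signals.

Let $m=\max(n_j,m_0)$. If $c$ is small and $M$ is large, then $mqT/M\le\eta$. We can then shorten the window by a factor of at most two so that every cell is a union of grid steps. All plans used in Theorem IV.6 and Lemma IV.5 are now grid plans, and the same estimate applies. ∎

## V. Examples

The remark after Definition III.2 bounds an order from below. To bound it from above, let $t\uparrow\sigma$ in the blindness statement of Lemma III.1. This gives

$$
\big(B^r_{ab}\lambda^i\big)(\sigma,z^u(\sigma),\nu)=0\qquad\text{for }r<k_j,\ a\in A_j,\ b\notin A_j. \tag{6}
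$$

We also use a symmetry. If the lower cross brackets of $a$ and $b$ vanish identically, the Jacobi identity gives $B^r_{ba}=(-1)^rB^r_{ab}$.

For linear dynamics, all cross brackets vanish and all orders are infinite. This recovers the familiar decoupling by superposition.

### A. Every Order Occurs

Let two players have scalar controls, zero initial state and dynamics

$$
\dot s_1=s_2,\quad\dots,\quad\dot s_k=u^1,\qquad\dot y=s_1u^2 .
$$

Take $J^2=0$ and no shared constraint. The cross brackets vanish for $r<k$, and $[g_1,\operatorname{ad}_f^{k-1}g_2]=\partial_y$.

If $J^1=y(T)^2/2$, then $B^k_{12}\lambda^1=\nu^2s_1$ at time $T$, where $\nu^2$ is player 2's control value. By (6), both orders equal $k$. If instead $J^1=y(T)$, the running cost $s_1u^2$ gives an exact surrogate. The same dynamics can thus have finite or infinite order, depending on the costs.

### B. Two Interacting Vehicles

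Consider $\ddot p^i=u^i+G^i(p,\dot p)$ for $i=1,2$, with analytic data satisfying Assumption 1. Suppose each running cost is the sum of a state term and a control term. Suppose each terminal cost is a function of the positions plus the squared error of the player's own velocity from a target.

Let $a$ index a coordinate of player 1 and $b$ a coordinate of player 2. Then $g_a=\partial_{\dot p_a}$ and

$$
[f,g_b]=-\partial_{p_b}-G_{\dot p_b}\cdot\partial_{\dot p}.
$$

Further bracketing gives the following table. In each row, we assume that the displayed derivative is not identically zero for some $a,b$.

| Interaction | Structure | First nonzero cross bracket | $k_1=k_2$ |
|---|---|---|---|
| Nonlinear relative drag | $G(p,\dot p)$ | $-G_{\dot p_a\dot p_b}\cdot\partial_{\dot p}$ | 2 |
| Slipstream | $G^1(p^1,p^2,\dot p^1)$, $G^2(p^2,\dot p^2)$ | $G^1_{\dot p_ap_b}\cdot\partial_{\dot p^1}$ | 3 |
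| Nonlinear tether | $G(p)$ | $G_{p_ap_b}\cdot\partial_{\dot p}$ | 4 |

To verify the last column, let $\nu$ be a coordinate vector of player $i$. Then $\lambda^i(T,\cdot,\nu)$ is twice the corresponding velocity plus a constant. By (6), every cross bracket with $r<k_j$ has zero velocity components on the set reachable at time $T$. This set has interior because the vehicles are fully actuated, so those components vanish identically by analyticity. The orders are therefore as listed.

Reaching a small error $\varepsilon$ takes $\Theta(\varepsilon^{-1/2})$, $\Theta(\varepsilon^{-1/3})$ and $\Theta(\varepsilon^{-1/4})$ private states per player, respectively.

### C. Violation Accumulators

Take two single integrators $\dot p^i=u^i$ and an accumulator $\dot y=V(p^1,p^2)$ of the kind used in [1]. To meet Assumption 1, let $V$ be a $\mathcal C^\infty$ penalty in place of the cubic one. Suppose $y$ enters the game only through a charge $\pi y(T)+\tfrac\omega2y(T)^2$ in each cost.

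For $\omega=0$, the charge is a running cost and the game decouples exactly.

For $\omega\ne0$, suppose some cross derivative $V_{p_ap_b}$, with $a\in A_1$ and $b\in A_2$, is nonzero at a position reachable before $T$. We have $B^1_{ab}=0$ and $B^2_{ab}=-V_{p_ap_b}\partial_y$. With $\nu$ the $a$th coordinate vector,

$$
B^2_{ab}\lambda^1=-\omega(T-t)\,V_{p_a}V_{p_ap_b}.
$$

This is nonzero at some nearby position, which is reachable slightly later. Both orders are therefore two. A linear price on accumulated violation preserves partial decoupling, while a quadratic charge destroys it for every finite number of private states.

## VI. Conclusions

For smooth, complete, control-affine open-loop games with box-bounded controls, the loss from partial decoupling is governed by one order per player. A finite order $k_j$ forces error at least $c\,n_j^{-k_j}$, and private signatures attain this rate. On an $M$-step grid, such a player needs a number of states proportional to $M$ for exactness. For analytic games, these orders are the only obstruction: when all are infinite, solo trajectories give an exact partially decoupled model. Feedback information patterns, dynamics that are not affine in the controls, and the computational cost of the read-out remain open.

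## References

[1] Outland, B., and Arya, V., "A Fast Convergent Algorithm for Solving Non-convex Partially-Decoupled Generalized Nash Equilibrium Problems," arXiv:2606.28617, 2026.

[2] Outland, B., and Arya, V., "Robust Game-theoretic Motion Planning over Extended Time Horizons," arXiv:2609.32098, 2026.

[3] Krener, A. J., "A Decomposition Theory for Differentiable Systems," *SIAM Journal on Control and Optimization*, Vol. 15, 1977.

[4] Respondek, W., "On Decomposition of Nonlinear Control Systems," *Systems & Control Letters*, Vol. 1, 1982.

[5] Nijmeijer, H., "Feedback Decomposition of Nonlinear Control Systems," *IEEE Transactions on Automatic Control*, Vol. 28, 1983.

[6] Boyd, S., and Chua, L. O., "Fading Memory and the Problem of Approximating Nonlinear Operators with Volterra Series," *IEEE Transactions on Circuits and Systems*, Vol. 32, 1985.

[7] Pan, Y., Hutter, C., and Bölcskei, H., "Metric-Entropy Limits on the Approximation of Nonlinear Dynamical Systems," arXiv:2407.01250, 2024.

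[8] Pezzetti, L., Lanzetti, N., Terpin, A., Dörfler, F., and Ramponi, G., "A Separation Principle for Cooperative Multi-Agent Reinforcement Learning," arXiv:2611.09644, 2026, Appendix E.

[9] Abelson, H., "Lower Bounds on Information Transfer in Distributed Computations," *Journal of the ACM*, Vol. 27, 1980.

[10] Wong, W. S., and Baillieul, J., "Control Communication Complexity of Distributed Actions," arXiv:1201.6527, 2012.

[11] Beauchard, K., Le Borgne, J., and Marbach, F., "On Expansions for Nonlinear Systems, Error Estimates and Convergence Issues," arXiv:2012.15653.

[12] Clark, J. M. C., and Cameron, R. J., "The Maximum Rate of Convergence of Discrete Approximations for Stochastic Differential Equations," *Stochastic Differential Systems*, Springer, 1980.

[13] Childs, A. M., Su, Y., Tran, M. C., Wiebe, N., and Zhu, S., "Theory of Trotter Error with Commutator Scaling," *Physical Review X*, Vol. 11, 2021.

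[14] DeVore, R. A., Howard, R., and Micchelli, C., "Optimal Nonlinear Approximation," *Manuscripta Mathematica*, Vol. 63, 1989.

[15] Sontag, E. D., *Mathematical Control Theory*, 2nd ed., Springer, 1998.

[16] Candogan, O., Ozdaglar, A., and Parrilo, P. A., "Dynamics in Near-Potential Games," *Games and Economic Behavior*, Vol. 82, 2013.

[17] Matoušek, J., *Using the Borsuk–Ulam Theorem*, Springer, 2003.
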